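# The Price of Local Sensing in Online Obstacle Avoidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Snyder et al. formulate obstacle avoidance as regret minimization and obtain $\tilde O(\sqrt T)$ regret, treating the sensed obstacles as given in advance. However, a robot with a finite sensor range does not see what another policy would have seen. We determine the cost of this in workspaces of dimension at most three. Suppose the cost weights are small enough to make swerving worthwhile. If inputs have no lasting effect on the state, the minimax regret remains $\tilde\Theta(\sqrt T)$. If the plant has inertia, it is $\tilde\Theta(T^{2/3})$ for every finite sensor range. In the original formulation these are the only two cases. Further, every stable linear plant, of any state dimension, can attain $\tilde O(T^{2/3})$ regret while sensing only the single nearest obstacle.

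## 1 Introduction

Regret measures a robot against the best policy in hindsight, and so needs no model of the disturbances or obstacles. Snyder et al. [1] bring this idea to obstacle avoidance. Their controller replays the past under each candidate policy, scores the clearance that the policy would have kept, and follows a perturbed leader.

Such a replay needs both the disturbances and the obstacles. The disturbances can be recovered from any trajectory, but the obstacles cannot. Consider a robot that passes a tree on the left. It can compute exactly where it would have been had it gone right, yet a wall on that side may be out of range. Its choice of action therefore determines its data. We ask which regret is achievable once this is taken into account, and how much the robot must sense to achieve it.

**Statement of Contributions.** We find the minimax regret, up to logarithmic factors, in workspaces of dimension $d\le3$. The precise hypotheses are in Sec. 4.

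| Sensor | Memoryless plant | Plant with inertia |
|---|---|---|
| All obstacles [1, 3] | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ |
| Any finite range (this paper) | $\tilde\Theta(\sqrt T)$ | $\tilde\Theta(T^{2/3})$ |

Neither inertia nor local sensing changes the exponent alone, but together they do. Our main algorithm attains $\tilde O(T^{2/3})$ from one obstacle point per step. For a plant with inertia, the rest of the scan therefore cannot improve the exponent.

## 2 Related Work

**Online learning for control.** Disturbance-action policies were introduced for convex costs in [2]. The non-convex guarantees of [1, 3] use Follow-the-Perturbed-Leader [4], which needs the whole reward function. Control with bandit feedback has been studied for convex costs [5, 6]. Our rewards are neither concave nor smooth, and are only partly observed. The slalom experiments in [1] already point to sensor range and "cost memory" as sources of failure, without bounding their effect on regret.

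**Partial feedback and movement costs.** Bandits with switching costs have regret $\tilde\Theta(T^{2/3})$ [7, 8]. For Lipschitz rewards with movement costs, the rate against a fixed point is $\tilde\Theta(T^{(d+1)/(d+2)})$ [9]. This is $T^{3/4}$ in the plane and $T^{4/5}$ in space. We obtain $T^{2/3}$ in both, against closed-loop policies, by using the direction of the nearest obstacle and the geometry of distance functions.

We borrow blocking from [8], exponential weights over policies from [10], implicit exploration from [11], and estimation by random perturbation from [12]. Multiscale estimators for partial feedback without dynamics appear in [13]; see also [14] for two-point feedback. Our $T^{2/3}$ lower bound is a reduction from [7].

**Navigation in unknown environments.** Competitive analysis [15] and optimality benchmarks for safe planning [16] treat local sensing in a fixed scene. We consider changing scenes and additive regret.

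## 3 Problem Formulation and Preliminaries

As in [1], deviations from a nominal plan follow
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad \|w_t\|\le W.$$
The matrix $A$ includes the stabilizing feedback and has spectral radius below one. The plant is known and the state $x_t\in\mathbb R^m$ is observed. The position is $z_t=Ex_t\in\mathbb R^d$. The formulation of [1] is the case $E=I$.

### 3.1 Sensors and Safety Objective

The obstacles at time $t$ form a closed set $O_t\subset\mathbb R^d$. Fix a range $\varrho>0$. On arrival at $z_t$, the robot receives one of two readings.

- The **disk sensor** reports all points of $O_t$ within distance $\varrho$.
- The **point sensor** reports one nearest such point, if there is one.

With $Q\succeq0$ and $R\succ0$, the reward is
$$r_t=f_t(z_t)-\|x_t\|_Q^2-\|u_{t-1}\|_R^2,\qquad f_t(z)=\min\{\operatorname{dist}(z,O_t),\varrho\}^2 .$$
This is the reward in Algorithm 1 of [1], with the value $\varrho^2$ assigned to an empty scan.

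### 3.2 Regret Framework under Local Sensing

The class $\Pi$ consists of the policies $u_t=b+\sum_{i=1}^HM^{[i]}w_{t-i}$ with $\|(b,M)\|_F\le D$. Here $2\le H=O(\log T)$, $W>0$, and $w_t=0$ for $t<0$. A superscript $\pi$ denotes the trajectory of policy $\pi$. We define
$$\mathrm{Reg}_T=\sup_{(w_t,O_t)}\Big\{\max_{\pi\in\Pi}\sum_{t=1}^Tr_t^\pi-\mathbb E\sum_{t=1}^Tr_t\Big\}.$$
The sequences are fixed in advance, and the expectation is over the controller's randomness.

Each policy is thus scored on the obstacles that it would itself have sensed. Scoring it only on those sensed by the learner would increase regret, so our lower bounds cover that convention too.

We write $a\lesssim b$, or $a=\tilde O(b)$, if $a\le C(\log T)^Cb$ with $C$ depending only on the fixed problem data.

### 3.3 Swerving and Inertia

Let $G(\omega)=(e^{i\omega}I-A)^{-1}B$ and $\Phi=R+G^*QG$. For a unit vector $\nu\in\mathbb R^d$, put
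$$g_\nu(\omega)=\nu^\top EG\,\Phi^{-1}G^*E^\top \nu .$$
This is the largest squared displacement along $\nu$ that one unit of cost buys at frequency $\omega$.

**Definition 1.** The plant *swerves* if $g_\nu(\omega)>1$ for some $\nu,\omega$. It has *inertia* if some $g_\nu$ is non-constant. It is *memoryless* if $AB=0$.

Swerving says that some motion away from an obstacle on the nominal path gains more than it costs. It holds whenever inputs affect position and $(Q,R)$ is scaled down far enough.

## 4 Methodology, Algorithms, and Regret Bounds

### 4.1 Intuition

Changing policies is expensive, but a detour of size $\delta$ costs only $O(\delta)$. Our controller therefore keeps one sampled policy for about $T^{1/3}$ steps and makes many small detours and a few large ones. A detour of size $\delta$ is informative about every policy that currently lies in the same grid cell of side $\delta$.

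There are about $\delta^{-d}$ such cells. However,
$$h_t(z):=f_t(z)-\|z\|^2=\min\Big\{\inf_{p\in O_t}\big(\|p\|^2-2\langle p,z\rangle\big),\ \varrho^2-\|z\|^2\Big\}$$
is concave, and a concave function is nearly affine on most cells. Its squared deviations from being affine sum to only $\delta^{3-d}$, which stays bounded for $d\le3$.

The point sensor reveals $h_t(z_t)$, and $\nabla h_t(z_t)$ wherever it exists. The gradient is $-2p$ if $p$ is reported, and $-2z_t$ otherwise.

### 4.2 Algorithm Exposition and Regret Bounds

Both algorithms keep weights $q$, initially uniform, on a $1/T$-net of $\Pi$. Given grids indexed by $j$, let $\mu_{t,j}(\pi)$ be the $q$-mass of the policies whose position at time $t$ shares a level-$j$ cell with $z_t^\pi$. Let $\mathbf 1_{t,j}(\pi)$ indicate that the sampled policy $\hat\pi$ is one of them. Both are computable from the past disturbances.

> **Algorithm 1: Multiscale probing (point sensor)**
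>
> Let $n=2^J\in[T^{1/3},2T^{1/3})$. For $0\le j\le J$, use cells of side $\delta_j=2^{-j}$ and put $\gamma_j=2^j/(2n-1)$. In each block of $2m(n+2)$ steps:
>
> 1. Draw $\hat\pi\sim q$ and steer onto its trajectory in $m$ steps.
> 2. Follow it for $\varphi$ steps, with $\varphi$ uniform on $\{0,\dots,2m-1\}$.
> 3. Make $n$ independent probes of $2m$ steps each. In each, draw $j\sim\gamma$ and $\xi$ uniform on $[-5\delta_j,5\delta_j]^d$. Reach $z_t^{\hat\pi}+\xi$ at the middle time $t$, then rejoin $\hat\pi$. With $\hat\Delta_{t,j}$ from (4), record
> $$X_t(\pi)=\frac{2m\,\mathbf 1_{t,j}(\pi)\,\hat\Delta_{t,j}(z_t^\pi)}{\gamma_j\,(\mu_{t,j}(\pi)+\delta_j/n)} .$$
> 4. Follow $\hat\pi$ to the end of the block. Update $q(\pi)\propto q(\pi)e^{\eta\hat F(\pi)}$, where
> $$\hat F(\pi)=\sum_{\text{probes}}X_t(\pi)+\sum_{t\in I}\big(\|z_t^\pi\|^2-\|x_t^\pi\|_Q^2-\|u_{t-1}^\pi\|_R^2\big)$$
> and $I$ is the set of $2mn$ possible middle times.

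**Theorem 2 (One point suffices).** For every stable plant with $d\le3$, Algorithm 1 with a suitable $\eta$ has $\mathrm{Reg}_T=\tilde O(T^{2/3})$. Its inputs have size $\tilde O(1)$.

A memoryless plant with a disk sensor needs no detours. Call $s_t(z)=(\varrho-\operatorname{dist}(z,O_t))_+$ the *depth* at $z$. If the depth at $z$ exceeds $\delta$, it can be read from anywhere within $\delta$ of $z$.

> **Algorithm 2: Depth layering (disk sensor)**
>
> For $1\le j\le\lceil\log_2T\rceil$, use cubic cells of diameter $\delta_j=\varrho2^{-j}$. At each step, play the input of a fresh $\hat\pi\sim q$. Then update $q$ as above, with $\eta=T^{-1/2}$ and
> $$\hat F(\pi)=-\|x_t^\pi\|_Q^2-\|u_{t-1}^\pi\|_R^2-\sum_j\frac{\mathbf 1_{t,j}(\pi)}{\mu_{t,j}(\pi)}\big(\varrho^2-f_t(z_t^\pi)\big)\,\mathbf 1\big[\delta_j<s_t(z_t^\pi)\le2\delta_j\big].$$

**Theorem 3 (Memoryless plants).** If $AB=0$ and $d\le3$, Algorithm 2 has $\mathrm{Reg}_T=\tilde O(\sqrt T)$.

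### 4.3 Lower Bound and Dichotomy

**Theorem 4 (No finite range suffices).** Let the plant swerve, and let $D\ge D_0(A,B,E,Q,R)$. For every $d$ and every $\varrho\in(0,\infty)$, every controller with a disk sensor has $\mathrm{Reg}_T=\Omega(\sqrt T)$. If the plant also has inertia, then
$$\mathrm{Reg}_T=\Omega(T^{2/3}/\log T).$$
Both bounds hold for finite sets of point obstacles, with no limit on the controller's inputs or computation.

**Corollary 5 (Dichotomy).** Let $E=I$ and $d\le3$, let the plant swerve, and let $D\ge D_0$. With a disk sensor of any finite range, the minimax regret is $\tilde\Theta(\sqrt T)$ if $AB=0$ and $\tilde\Theta(T^{2/3})$ otherwise.

The proofs are in Appendices A–C.

## 5 Examples

**Velocity-controlled robot.** Take $A=aI$, $B=E=I$, $Q=q_0I$ and $R=r_0I$, with $q_0+r_0<1$. Then $1/g_\nu=q_0+r_0|e^{i\omega}-a|^2$. The minimax exponent is $1/2$ at $a=0$ and $2/3$ at every other $a\in(-1,1)$.

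**Planar racer.** The simulations in [1] use a double integrator stabilized by LQR with weights $10^{-3}$ and $1$. Take a unit time step, and use the same weights in the reward. With $y=|e^{i\omega}-1|^2$, the return-difference identity [17] gives, for a constant $c\ge1$,
$$1/g_\nu=c^{-1}\big(y^2+10^{-3}(1+y)\big)+10^{-3}(1+y).$$
This is non-constant and at most $0.002$ at $\omega=0$. The minimax regret is therefore $\tilde\Theta(T^{2/3})$ with either sensor.

## 6 Conclusion and Limitations

For a plant with inertia, local sensing raises the regret exponent of obstacle avoidance from $1/2$ to $2/3$. No finite range restores the faster rate, and the nearest obstacle alone attains the slower one.

Our results concern information rather than computation: the algorithms enumerate $\exp(O(\log^2T))$ policies. We do not optimize the dependence on $\varrho$ or on the plant. The lower bound uses obstacles that change unpredictably between steps, which the model of [1] permits, and static scenes may be easier. The rates for $d\ge4$ remain open.

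## References

1. D. Snyder, M. Booker, N. Simon, W. Xia, D. Suo, E. Hazan, A. Majumdar. Online learning for obstacle avoidance. CoRL, 2023.
2. N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. ICML, 2019.
3. U. Ghai, D. Snyder, A. Majumdar, E. Hazan. Generating adversarial disturbances for controller verification. L4DC, 2021.
4. A. Suggala, P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. ALT, 2020.
5. P. Gradu, J. Hallman, E. Hazan. Non-stochastic control with bandit feedback. NeurIPS, 2020.
6. A. Cassel, T. Koren. Bandit linear control. NeurIPS, 2020.
7. O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014; arXiv:1310.2997.
8. R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
9. T. Koren, R. Livni, Y. Mansour. Multi-armed bandits with metric movement costs. NeurIPS, 2017.
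10. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
11. T. Kocák, G. Neu, M. Valko, R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. NeurIPS, 2014.
12. A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA, 2005.
13. N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT, 2017.
14. K. Eldowa, P. Gaillard. Contextual non-convex bandit optimization with two-point feedback. arXiv:2611.18965.
15. A. Blum, P. Raghavan, B. Schieber. Navigating in unfamiliar geometric terrain. SIAM J. Comput., 1997.
16. L. Janson, T. Hu, M. Pavone. Safe motion planning in unknown environments: optimality benchmarks and tractable policies. RSS, 2018.
17. B. D. O. Anderson, J. B. Moore. *Optimal Control: Linear Quadratic Methods.* Prentice Hall, 1990.

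## A Full Regret Proof for Multiscale Probing

### A.0 Outline of Proof

1. Reduce to finitely many policies and check that the probes are feasible.
2. Split $h_t$ into nonpositive multiscale increments.
3. Estimate each increment from one sensor reading.
4. Bound the bias and the moments of $\hat F$.
5. Apply exponential weights.

### A.1 Reductions

All policies have inputs and states of size $\lesssim1$, and their rewards have Lipschitz constant $\lesssim1$ in $(b,M)$. Passing to the net therefore costs $\lesssim1$, and its size $N$ satisfies $\log N\lesssim1$. All policy positions lie in a cube $\mathcal K$ of integer side $\lesssim1$. Within any constant distance of $\mathcal K$, we have $|h_t|,\|\nabla h_t\|\lesssim1$.

Let $\mathcal R=\operatorname{range}[B,AB,\dots,A^{m-1}B]$. All positions attainable at time $t$ lie in one known translate of $E\mathcal R$. Restricting $h_t$ to this translate preserves concavity, so we may assume $E\mathcal R=\mathbb R^d$.

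The difference between the learner's state and $x_t^{\hat\pi}$ lies in $\mathcal R$ and does not depend on the disturbances once the input corrections are fixed. It can be moved between any two points of $\mathcal R$ in $m$ steps, by corrections linear in the endpoints. Hence steps 1 and 3 are feasible, and a probe changes the reward by $\lesssim\|\xi\|$.

Since $\mathbb E\|\xi\|\lesssim\sum_j\gamma_j\delta_j\lesssim1/n$, the learner's expected reward in a block is within $\tilde O(1)$ of that of $\hat\pi$.

Finally, the usual potential argument with $\log x\le x-1$ gives, for every $\pi$ in the net,
$$\sum\big(\hat F(\pi)-\mathbb E_q\hat F\big)\le\frac{\log N}\eta+\frac1\eta\sum\mathbb E_q\big[e^{\eta\hat F}-1-\eta\hat F\big],\tag{1}$$
where the sums run over the updates.

### A.2 An Optimistic Multiscale Decomposition

Drop the index $t$. Let $S$ be uniform on $[-1,1]^d$, and define
$$U_\delta(z)=\mathbb E\big[2h(z+\delta S)-h(z+2\delta S)\big].$$

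**Lemma 6.** We have $h\le U_\delta\le U_{2\delta}$. For the cells $C\subset\mathcal K$ of side $\delta=2^{-j}$,
$$\sup_C(U_{2\delta}-h)\lesssim\delta,\qquad \sum_C\sup_C(U_{2\delta}-h)\lesssim\delta^{2-d}.$$

*Proof.* The function $\phi(s)=h(z+sS)$ is concave. So $2\phi(s)-\phi(2s)$ starts at $h(z)$ and has derivative $2(\phi'(s)-\phi'(2s))\ge0$ for almost every $s>0$. This proves the ordering. The first bound follows from the Lipschitz property.

For the sum, let $c$ be the center of $C$. Write $h=\lambda-\psi$, with $\lambda$ a supporting affine function at $c$. Then $\psi$ is convex and nonnegative, and $\psi(c)=0$. The operator defining $U$ fixes affine functions, so on $C$,
$$U_{2\delta}-h\le2\sup_{\|v\|_\infty\le5\delta}\psi(c+v).$$
This cube lies in the convex hull of the points $c\pm5d\delta e_i$. The supremum is therefore at most the sum of $\psi$ over these points, namely
$$\sum_{i=1}^d\big[2h(c)-h(c+5d\delta e_i)-h(c-5d\delta e_i)\big].$$
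Sum the $i$th term along a grid line in direction $e_i$. It telescopes to at most $10d$ first differences, each $\lesssim\delta$. There are $\lesssim\delta^{1-d}$ such lines. ∎

Let $\bar U\lesssim1$ be a fixed upper bound for $U_1$ on $\mathcal K$. Put $\Delta_0=U_1-\bar U$, and $\Delta_j=U_{\delta_j}-U_{2\delta_j}$ for $j\ge1$. On $\mathcal K$, Lemma 6 gives
$$\Delta_j\le0,\qquad 0\le\sum_{j=0}^J\Delta_j-(h-\bar U)\lesssim1/n .\tag{2}$$
Let $\kappa_j(C)=\sup_C|\Delta_j|$. Summing over level-$j$ cells and using $d\le3$,
$$\delta_j\sum_C\kappa_j(C),\quad\sum_C\kappa_j(C)^2,\quad\sum_C\delta_j^3\quad\lesssim\ \delta_j^{3-d}\le1.\tag{3}$$

### A.3 Estimating an Increment

The function $\bar h(s)=\mathbb Eh(z+sS)$ has derivative
$$\bar h'(s)=(2s)^{-d}\int_{\|v\|_\infty\le s}\langle\nabla h(z+v),v/s\rangle\,dv .$$
Since $U_\delta-U_{2\delta}=2\bar h(\delta)-3\bar h(2\delta)+\bar h(4\delta)$, we obtain
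$$(U_\delta-U_{2\delta})(z)=\int\langle\nabla h(z+v),k_\delta(v)\rangle\,dv,\qquad k_\delta(v)=\Big(\int_{2\delta}^{4\delta}-2\int_\delta^{2\delta}\Big)\frac{\mathbf 1[\|v\|_\infty\le s]\,v}{s(2s)^d}\,ds .$$
The kernel is supported in $[-4\delta,4\delta]^d$ and has size $O(\delta^{1-d})$.

For a level-$j$ probe at $Y=z^{\hat\pi}+\xi$, define
$$\hat\Delta_j(z)=\begin{cases}(10\delta_j)^d\,\langle\nabla h(Y),k_{\delta_j}(Y-z)\rangle,&j\ge1,\\[2pt]10^d\,h(Y)\big(2^{1-d}\mathbf 1_{[-1,1]^d}-4^{-d}\mathbf 1_{[-2,2]^d}\big)(Y-z)-\bar U,&j=0.\end{cases}\tag{4}$$
The gradient exists almost surely. If $z$ and $z^{\hat\pi}$ share a level-$j$ cell, the cube from which $Y$ is drawn contains $z+[-4\delta_j,4\delta_j]^d$. In that case
$$\mathbb E_\xi\hat\Delta_j(z)=\Delta_j(z),\qquad|\hat\Delta_j(z)|\lesssim\delta_j .$$

### A.4 Bounding the Bias and the Moments

Condition on the earlier blocks, and put $F(\pi)=\sum_{t\in I}(r_t^\pi-\bar U)$.

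**Bias.** Each $t\in I$ is a middle time with probability $1/(2m)$. So the probes contribute to $\mathbb E\hat F(\pi)$ the amount
$$\sum_{t\in I}\sum_j\frac{\mu_{t,j}(\pi)}{\mu_{t,j}(\pi)+\delta_j/n}\,\Delta_{t,j}(z_t^\pi).$$
Because $\Delta_{t,j}\le0$, the fraction can only raise each term. Averaged over $\pi\sim q$, the increase is at most $(\delta_j/n)\sum_C\kappa_{t,j}(C)\lesssim1/n$, by (3). Together with (2), this gives
$$\mathbb E\hat F(\pi)\ge F(\pi)\ \text{ for all }\pi,\qquad \mathbb E\,\mathbb E_q\hat F\le\mathbb E_qF+\tilde O(1).\tag{5}$$

**Moments.** Given $(\hat\pi,\varphi)$, the variables $X_t(\pi)$ are independent. Let $\bar F(\pi)$ and $V(\pi)$ be the conditional mean and variance of $\hat F(\pi)$. Since $1/\gamma_j\le2n\delta_j$,
$$\mathbb E[X_t\mid\hat\pi,\varphi]=2m\sum_j\frac{\mathbf 1_{t,j}\,\Delta_{t,j}}{\mu_{t,j}+\delta_j/n}\le0,\qquad \mathbb E[X_t^2\mid\hat\pi,\varphi]\lesssim\sum_j\frac{\mathbf 1_{t,j}\,n\delta_j^3}{(\mu_{t,j}+\delta_j/n)^2}.$$
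In particular, we always have
$$|X_t|\lesssim n^2,\qquad V\lesssim n^4,\qquad\bar F\le\tilde O(n).\tag{6}$$

Independent draws $\pi,\hat\pi\sim q$ both land in a cell of mass $\mu$ with probability $\mu^2$, which cancels the squared denominator. By (3), and Cauchy–Schwarz over probes and levels,
$$\mathbb E\,\mathbb E_qV\lesssim n^2\max_j\sum_C\delta_j^3\lesssim n^2,\qquad\mathbb E\,\mathbb E_q\bar F^2\lesssim n^2+n^2\max_{t,j}\sum_C\kappa_{t,j}(C)^2\lesssim n^2.\tag{7}$$

### A.5 Completing the Bound

Take $\eta=1/(Ln^2)$, with $L\lesssim1$ so large that (6) gives $2\eta|X_t|\le1$, $\eta^2V\le1$ and $\eta\bar F\le1$. We use $e^x\le1+x+x^2$ for $x\le1$. By conditional independence,
$$\mathbb E[e^{\eta\hat F}\mid\hat\pi,\varphi]\le e^{\eta\bar F}e^{\eta^2V}\le e^{\eta\bar F}(1+2\eta^2V)\le1+\eta\bar F+\eta^2(\bar F^2+6V).$$

There are $O(T/n)$ blocks, so by (7) the right side of (1) has expectation $\lesssim1/\eta+\eta nT$. The bias in (5), the steering, and the times outside $I$ each cost $\lesssim1$ per block. An incomplete last block costs $\lesssim n$. Therefore
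$$\mathrm{Reg}_T\lesssim n^2+T/n\lesssim T^{2/3}.$$
This proves Theorem 2. ∎

## B Regret Proof for Depth Layering

**Lemma 7.** For any closed set $O$ and any $\delta\le\varrho$, the number of grid cells of diameter $\delta$ that meet $\{z\in\mathcal K:|\operatorname{dist}(z,O)-\varrho|\le2\delta\}$ is $\lesssim\delta^{1-d}$.

*Proof.* We may assume $\delta\le\varrho/6$. These cells lie in the shell $|\operatorname{dist}(\cdot,O)-\varrho|\le3\delta$, so it suffices to bound its volume near $\mathcal K$ by $\tilde O(\delta)$.

Split the obstacles within $2\varrho$ of $\mathcal K$ into $\lesssim1$ groups of diameter at most $\varrho/4$. The relevant part of the shell is covered by the shells of the groups.

Fix a group and a point $o$ in it. Its shell lies in $\varrho/2\le\|z-o\|\le2\varrho$. Along any ray from $o$, at radius $r\ge\varrho/2$, the distance to each point of the group grows at rate at least
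$$\frac{r-\varrho/4}{r+\varrho/4}\ge\frac13 .$$
So each ray meets the shell in a set of length at most $18\delta$. Integrating in polar coordinates gives volume $O(\delta)$. ∎

*Proof of Theorem 3.* Since $AB=0$, the state $x_t$ depends on the inputs only through $u_{t-1}$. The learner therefore has exactly the state and reward of $\hat\pi$.

Suppose $z$ shares a level-$j$ cell with $z_t^{\hat\pi}$. Then the sensor sees the whole ball of radius $\varrho-\delta_j$ about $z$. It can decide whether $s_t(z)>\delta_j$, and if so compute $s_t(z)$. Hence $\hat F$ is observable.

We have $\varrho^2-f_t\le2\varrho s_t$, and the layers cover every depth above $\varrho/T$. Thus
$$\mathbb E\hat F(\pi)=r_t^\pi-\varrho^2+O(1/T).$$
Each $\pi$ lies in at most one layer. Cancelling denominators as in (7) and applying Lemma 7,
$$\mathbb E\,\mathbb E_q\hat F^2\lesssim1+\sum_j\delta_j^2\,\delta_j^{1-d}\lesssim1 .$$
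Since $\hat F\le0$, inequality (1) gives $\mathrm{Reg}_T\lesssim1/\eta+\eta T\lesssim\sqrt T$. ∎

## C Lower Bound and Dichotomy

We use two results on two-armed bandits with $n\ge6$ rounds and losses in $[0,1]$. Each provides a distribution on loss sequences that works against every player.

- The expected regret can be forced to be $\Omega(\sqrt n)$ [10, Theorem 5.1].
- If each change of arm costs one, the expected regret, including these costs, can be forced to be at least $n^{2/3}/(100\log_2n)$ [7, Theorem 2].

We build a course with two lanes, which play the role of the arms. Throughout, $T$ is large.

### C.1 The Two Lanes

Choose $\nu$ with $\max_\omega g_\nu=1/\theta>1$, attained at $\omega_*\in[0,\pi]$.

If the plant has inertia, we can also take $g_\nu$ non-constant. Indeed, swerving is an open condition on $\nu$, while the directions with constant $g_\nu$ lie in the zero set of a nonzero quadratic form. Then $1-\theta g_\nu$ is nonnegative, real analytic and not identically zero. So $\Lambda=\{e^{i\omega}:\theta g_\nu(\omega)=1\}$ is finite, and each zero has finite order. For some $c>0$ and integer $k$, the finite causal filter
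$$\chi(\omega)=c\prod_{\lambda\in\Lambda}(1-\lambda e^{-i\omega})^k$$
therefore satisfies $|\chi|^2\le\theta(1-\theta g_\nu)$. If the plant has no inertia, take $\omega_*=0$, $\Lambda=\{1\}$ and $\chi=0$.

For a finitely supported input $v$, let $y$ be the undisturbed response and $\sigma_t=\nu^\top Ey_t$. Cauchy–Schwarz gives $|\hat\sigma|^2\le g_\nu\,\hat v^*\Phi\hat v$ at each frequency. Hence
$$\hat v^*\Phi\hat v-\theta|\hat\sigma|^2\ge(1-\theta g_\nu)\,\hat v^*\Phi\hat v\ge|\chi\hat\sigma|^2 .$$
By Parseval's identity,
$$\sum_{t\ge1}\big(\|y_t\|_Q^2+\|v_{t-1}\|_R^2\big)\ge\sum_{t\ge1}\big(\theta\sigma_t^2+|(\chi\sigma)_t|^2\big).\tag{8}$$

Let $v^*_t=\operatorname{Re}(\zeta e^{i\omega_*t})$, where $\zeta=\theta\Phi^{-1}G^*E^\top\nu$ is evaluated at $\omega_*$. Its steady-state output is $\sigma_t=\cos\omega_*t$. Since $\zeta^*\Phi\zeta=\theta$, its cost over $T$ steps is $\theta\sum_t\cos^2\omega_*t+O(1)$.

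Fix the disturbance $w_t=W\cos(\omega_*t)e_1$. With $H\ge2$, a policy can produce any sinusoid of frequency $\omega_*$ from time 2 on.

To remove the cross terms that this disturbance creates in the cost, let $u^\circ$ be the sinusoid with complex amplitude
$$-\Phi^{-1}G^*Q(e^{i\omega_*}I-A)^{-1}We_1 .$$
Let $x^\circ$ be its trajectory and $\mathcal C^\circ$ its quadratic cost. The input $u^\circ+v$ has quadratic cost
$$\mathcal C^\circ+2\sum_{s<T}\langle\beta_s,v_s\rangle+\sum_{t\le T}\big(\|y_t\|_Q^2+\|v_{t-1}\|_R^2\big),\qquad\beta_s=Ru_s^\circ+\sum_{t=s+1}^T(A^{t-s-1}B)^\top Qx_t^\circ .\tag{9}$$
By the choice of $u^\circ$, the vector $\beta_s$ vanishes if $x^\circ$ is replaced by its steady state and $T$ by infinity. So $\|\beta_s\|=O(\alpha^s+\alpha^{T-s})$ for some $\alpha<1$, and the middle term of (9) is $O(\|v\|_2)$.

The two **lanes** are the inputs $u^\circ\pm\ell v^*$. The gain needed to produce $u^\circ$ does not depend on $W$. For $D\ge D_0$ and a small enough $\ell\in(0,\varrho/2]$, both lanes are followed from time 2 on by policies in $\Pi$.

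### C.2 The Obstacles

Use the lateral coordinate $\sigma=\nu^\top(z-Ex_t^\circ)$. Up to exponentially small transients, the lanes lie at $\pm a_t$, where $a_t=\ell|\cos\omega_*t|$. Let $\varepsilon_t=\big||\sigma|-a_t\big|$ be the distance to the nearer one.

The bandit game is played at the times
$$\mathcal S=\{t\ge1:\ |\lambda^t-1|<1/(4|\Lambda|)\text{ for all }\lambda\in\Lambda\}.$$
These are the return times of a torus rotation to a neighborhood of the identity, so they have bounded gaps. On $\mathcal S$ we have $\cos\omega_*t>3/4$. Let $L_t(\pm1)$ be the bandit losses for $t\in\mathcal S$, and put $L_t=0$ otherwise.

Set $\theta'=\min(\theta,1-\theta)$ and $p=\theta'\ell/(16\varrho)$. Independently, each $t\in\mathcal S$ is a *wall round* with probability $p$. Every other round is a *gate round*.

- **Gate round.** The obstacles are $\{\sigma=0\}\cup\{|\sigma|\ge2a_t\}$.
- **Wall round.** Draw a uniform side $s=\pm1$. The obstacles are $\{s\sigma\le-\varrho+\ell/2\}\cup\{s\sigma\ge b_t\}$. Here $b_t\in(\varrho,\varrho+\ell/4]$ solves
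$$(b_t-a_t)^2=(\varrho+\ell/4-a_t)^2-c_0L_t(s),$$
for a constant $0<c_0\le\ell^2/16$ chosen later.

Only the part $\{s\sigma\ge b_t\}$ depends on the losses. It is the nearest obstacle to the lane on side $s$, and it is out of range whenever $s\sigma\le0$.

Let $i_t=\operatorname{sign}\sigma_t$ be the robot's side, with ties sent to $+1$. A bandit player who draws the round types and sides privately, and pulls arm $i_t$ at each $t\in\mathcal S$, can therefore reproduce every sensor reading.

In a gate round, $f_t=(a_t-\varepsilon_t)_+^2$. Checking the cases $|\sigma|\le a_t$ and $|\sigma|\ge a_t$ gives
$$f_t-\theta\sigma^2\le(1-\theta)a_t^2-\theta'\varepsilon_t\max(a_t,\varepsilon_t).$$
Let $\bar f_t$ be the average of $f_t$ over the round type and side. For $t\in\mathcal S$, it differs from the gate reward by a $4p\varrho$-Lipschitz function, and $4p\varrho\le\theta'a_t/2$. Hence, for every $t$,
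$$\bar f_t(\sigma)-\theta\sigma^2\le K_t-c_1L_t(\operatorname{sign}\sigma)-\tfrac{\theta'}2\varepsilon_t^2,\tag{10}$$
with equality at $\sigma=\pm a_t$. Here $c_1=pc_0/2$, and $K_t=O(1)$ is the same for both lanes by symmetry.

To obtain finite sets, treat the loss-dependent part and the remaining part separately. Replace each by a $1/T$-net of its intersection with the ball of radius $T$. Hidden parts stay hidden. At positions of norm $O(\sqrt T)$, rewards change by $O(1/T)$.

### C.3 Changing Lanes Is Costly

**Lemma 8.** If the plant has inertia, there are $k_0$ and $c_2>0$ with the following property. For any real sequence $\sigma$ and any consecutive $t<t'$ in $\mathcal S$ with $i_t\ne i_{t'}$,
$$\sum_{|s-t|\le k_0}\Big(\tfrac{\theta'}2\varepsilon_s^2+|(\chi\sigma)_s|^2\Big)\ge c_2 .$$

*Proof.* Otherwise there are counterexamples with $k_0\to\infty$ and sums tending to zero. Shift each so that $t=0$. Since $|\sigma_s|\le\ell+\varepsilon_s$, a subsequence has a constant gap $\tau=t'-t$ and converges pointwise on $\mathbb Z$.

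The limit satisfies $|\sigma_s|\le\ell$ and $\chi\sigma=0$. Also, $\sigma_0$ and $\sigma_\tau$ have opposite signs and magnitude at least $3\ell/4$.

A bounded solution of $\chi\sigma=0$ has the form $\sigma_s=\sum_{\lambda\in\Lambda}\alpha_\lambda\lambda^s$. Each $\alpha_\lambda$ is the long-run average of $\sigma_s\lambda^{-s}$, so $|\alpha_\lambda|\le\ell$. The definition of $\mathcal S$ gives $|\lambda^\tau-1|\le1/(2|\Lambda|)$. Hence $|\sigma_\tau-\sigma_0|\le\ell/2$, a contradiction. ∎

### C.4 Completing the Bound

*Proof of Theorem 4.* Suppose first that the plant has inertia, and choose $c_0$ so that $c_1\le c_2/(2k_0+1)$. Let $N_{\rm sw}$ count the changes of $i_t$ along $\mathcal S\cap[1,T]$. We claim that every input sequence $u^\circ+v$ satisfies
$$\sum_{t\le T}\big(\bar f_t-\|x_t\|_Q^2-\|u_{t-1}\|_R^2\big)\le\sum_{t\le T}K_t-\mathcal C^\circ-c_1\Big(\sum_{t\le T}L_t(i_t)+N_{\rm sw}\Big)+O(\sqrt T).\tag{11}$$

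The right side is at least $-O(T)$. Since $\bar f_t\le\varrho^2$ and $R\succ0$, the claim holds if $\|v\|_2^2>C_1T$ for a large constant $C_1$.

Otherwise $\sum_t\|y_t\|^2=O(T)$. Then all positions have norm $O(\sqrt T)$, and the middle term of (9) is $O(\sqrt T)$. Moreover, some $T'\in[T-\sqrt T,T]$ has $\|y_{T'}\|^2=O(\sqrt T)$.

Apply (8) with $v$ set to zero from time $T'$ on. The cost after $T'$ is then $O(\|y_{T'}\|^2)$, so the total cost (9) is at least
$$\mathcal C^\circ+\sum_{t\le T'}\big(\theta\sigma_t^2+|(\chi\sigma)_t|^2\big)-O(\sqrt T).$$
Now sum (10) up to $T'$, and apply Lemma 8 to each switch whose window lies in $[1,T']$. Each time belongs to at most $2k_0+1$ windows. The remaining rounds and switches contribute $O(\sqrt T)$. This proves (11).

The robot's position at time $t$ is independent of that round's type and side. Its expected reward is therefore the expectation of the left side of (11).

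By (9) and the equality case of (10), the lane policy on side $i$ has expected reward at least
$$\sum_tK_t-\mathcal C^\circ-c_1\sum_tL_t(i)-O(\sqrt T).$$
So the expected regret is at least $c_1$ times the bandit player's regret with switching costs, minus $O(\sqrt T)$. The bandit game has $\Omega(T)$ rounds, and [7] gives $\Omega(T^{2/3}/\log T)$. Some fixed realization of the obstacles attains at least this average.

Without inertia we have $\omega_*=0$. Take $w=0$ and $u^\circ=0$, and produce the lanes with the bias $b$. Run the same argument with $N_{\rm sw}$ omitted. Here the error must be $o(\sqrt T)$, which needs a sharper choice of $T'$.

The middle term of (9) now vanishes, and the lane policies lose only $O(1)$. Fix a large constant $C_2$, and let $T'$ be the last time up to $T$ with $\|y_{T'}\|^2\le C_2$. The argument above then bounds the rounds up to $T'$ with error $O(1)$. For the later rounds, stability gives
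$$C_2(T-T')\le\sum_{T'<t\le T}\|y_t\|^2\le C\|y_{T'}\|^2+C\sum_{T'\le s<T}\|v_s\|^2,$$
with $C$ independent of $C_2$. For $C_2$ large, the input cost after $T'$ thus exceeds $\sum_{t>T'}(\varrho^2+|K_t|+c_1)$, up to $O(1)$. So (11) holds with error $O(1)$, and [10] gives $\Omega(\sqrt T)$. ∎

### C.5 Proof of Corollary 5

By Theorems 2–4, it remains to show that a plant with $E=I$ and no inertia has $AB=0$.

Let $X\succeq0$ be the stabilizing solution of the discrete Riccati equation for $(A,B,Q,R)$. Put $R'=R+B^\top XB$, and let $A'=(I+BR^{-1}B^\top X)^{-1}A$ be the corresponding stable closed loop. The return-difference factorization [17] gives
$$G\Phi^{-1}G^*=(e^{i\omega}I-A')^{-1}BR'^{-1}B^\top(e^{i\omega}I-A')^{-*}.$$
For $k\ge0$, the coefficient of $e^{-ik\omega}$ is $A'^k\Sigma$, where $\Sigma=\sum_{j\ge0}A'^jBR'^{-1}B^\top(A'^\top)^j$.

If every $g_\nu$ is constant, then $A'\Sigma$ and $A'^2\Sigma$ are skew-symmetric. The first fact gives $A'^2\Sigma=-A'\Sigma A'^\top$, which is symmetric, and hence zero by the second. Since $\Sigma\succeq BR'^{-1}B^\top$, it follows that $A'B=0$, and so $AB=0$. ∎
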